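# Retrieval with Unreliable Writes: Sharp Influence of Omission Patterns and a Zero-Sum Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental memory may lose some of its writes, and each loss can alter later queries and writes. We ask which patterns of loss can change the outcome. We consider bounded, smooth softmax systems of any fixed depth that sample one symbol per step. For independent omissions with arbitrary probabilities, we determine up to constants the worst-case change in the law of the whole generated sequence and in expected prediction loss. Over $T$ steps, a uniform omission rate is harmless for all such systems exactly when it is $o(1/\sqrt{\log T})$. If only every second write is at risk, the rate must be $o(1/\sqrt T)$. Losing more writes can therefore be safer than losing fewer. The cause is a zero-sum law: the magnitudes of the signed single-write influences can total order $\sqrt T$, but their signed sum is $O(\sqrt{\log T})$. Both orders are sharp.

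## 1 Introduction

Kasai's Theory of Retrieval with Incremental Memory (TRIM) [8] studies the signed influence $D_{j,T}$ of one omitted write and the predictive gain of the whole memory. The first removes a single write, and the second, with reference predictor zero, removes all of them. An unreliable memory lies in between. If write $j$ is lost independently with probability $\delta_j$ and all later computation is regenerated, which patterns $\delta$ matter? And what do the single-write influences add up to?

Some restriction is needed, since a TRIM writer may count the stored entries and so notice any omission. We study systems in which a readout acts only through higher layers and through a sampled symbol, such as a token or a noisy observation. Queries, keys, and values may depend on all earlier symbols in any measurable way. We assume no contraction, stationarity, or statistical model for the writes.

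Theorem 4.1 answers the first question for every pattern. The worst-case total variation distance between the sequences generated with and without omissions has order $\min\{1,N_T(\delta)\}$, where

$$
N_T(\delta):=\min_{c\in\mathbb R}\left\{|c|\sqrt{\log T}+\Bigg(\sum_{n<T}\Big(\frac1n\sum_{j\le n}|\delta_j-c|\Big)^2\Bigg)^{1/2}\right\}.\tag{1}
$$

The same formula governs expected prediction loss (Theorem 5.1). The constant part of a pattern is charged $\sqrt{\log T}$, while deviations from it are charged up to $\sqrt T$. Thus $o(T/\sqrt{\log T})$ writes can be lost at a uniform rate without any test noticing. In contrast, every fixed set of $\sqrt T$ writes in the first half is noticeable in some system.

Corollary 5.2 answers the second question. The worst-case orders of $\sum_j|D_{j,T}|$ and $|\sum_jD_{j,T}|$ are $\sqrt T$ and $\sqrt{\log T}$. Helpful and harmful writes must therefore nearly balance.

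Beyond [8], the closest results are those of Haverbeck et al. [7] and Xie and Alanwar [14], who analyze the error of attention outputs computed from a subsampled cache. Adding up per-read mean-square errors of order $c/t$ suggests that a uniform rate $c$ must be $o(1/\log T)$. Our result treats the whole closed-loop law and shows that the true threshold is higher. Appendix A compares earlier work and credits the tools used. Appendices B–E contain the proofs, and Appendix F lists the hypotheses of each result.

## 2 Model and assumptions

Fix $T\ge3$, and put $m:=T-1$ and $I_n:=\{1,\dots,n\}$. Logarithms are natural. For $u\in\mathbb R^m$, write $\bar u_n:=n^{-1}\sum_{j\le n}u_j$ for its *prefix means*. Its *Cesàro norm* is

$$
\|u\|_{\rm ces}:=\Bigg(\sum_{n\le m}\Big(\frac1n\sum_{j\le n}|u_j|\Big)^2\Bigg)^{1/2}.
$$

For $\delta\in[0,1]^m$, the minimum in (1) is attained at some $c\in[0,1]$. Since $\log T\ge1$,

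$$
\bar\delta_n\le c+\|\delta-c\mathbf 1\|_{\rm ces}\le N_T(\delta)\qquad(n\le m).\tag{2}
$$

Fix an integer $L\ge1$ and a real $B\ge2$. Constants denoted by $C$, or hidden in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $L$ and $B$ and may change between lines.

### 2.1 Sampled memory model

**Heads and visible labels.** A system has at most $L$ heads, listed in evaluation order. At time $t$, head $\ell$ produces a readout $r_t^\ell$ in the unit ball of a Euclidean space of any dimension. Write $r_t$ for the tuple of all readouts and $r_t^{<\ell}$ for those of the heads before $\ell$.

Let $S\subseteq I_m$ be the set of omitted write-time labels. The *visible labels* $J_t^\ell(S)$ are $I_{t-1}\setminus S$ for an *exposed* head and $I_{t-1}$ for a *protected* head. A head may also be declared to see the current label $t$ at every step, whether or not $t\in S$.

**The loop.** Each step consists of the following operations. The first two are performed for each head in turn.

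1. **Query.** Each label $i\le t$ receives a score and a value,
$$(s^\ell_{t,i},v^\ell_{t,i}):=\Phi^\ell_{t,i}(x_{<t};\,r_t^{<\ell},r_i^{<\ell}).$$
2. **Read.** The readout $r_t^\ell$ is the average of $v^\ell_{t,i}$ over $i\in J_t^\ell(S)$, with weights proportional to $\exp(s^\ell_{t,i})$. It is zero if no label is visible.
3. **Update.** A symbol $x_t$ is drawn, using a fresh seed, from a density $\kappa_t(\cdot\mid x_{<t};r_t)$.
4. **Write.** Label $t$ is appended to the protected heads, and to the exposed heads unless $t\in S$.

**Conditions.** All maps are jointly measurable. A *sampled memory system* satisfies the following for every time and every symbol history.

**(A1) Bounded smooth entries.** We have $|s^\ell_{t,i}|\le B$ and $\|v^\ell_{t,i}\|\le1$. In its readout arguments, $\Phi^\ell_{t,i}$ is twice continuously differentiable, and both derivatives have operator norm at most $B$.

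**(A2) Smooth sampling.** The densities are positive. For each $r$ there is a linear map $\Lambda_r$ into $L^2(\kappa_t(\cdot\mid x_{<t};r))$, of norm at most $B$, such that for all $r'$,

$$
\left\|\frac{\kappa_t(\cdot\mid x_{<t};r')}{\kappa_t(\cdot\mid x_{<t};r)}-1-\Lambda_r(r'-r)\right\|_{L^2(\kappa_t(\cdot\mid x_{<t};r))}\le B\|r'-r\|^2 .
$$

The maps may also depend on exogenous data, such as a latent condition, external inputs, biases, and a target $y_T$. These data are independent of the seeds and of $S$. Laws of symbols are understood conditionally on them.

### 2.2 Instances of the model

**TRIM loops.** Consider a TRIM loop whose update uses the readout only to sample $x_t$, subject to (A2). Suppose that its queries, keys, and values are bounded functions of the symbols and exogenous data, and that its biases are exogenous and of bounded width. After rescaling the values and subtracting a common bias, this is a system with one exposed head. The differentiability requirement in (A1) is then vacuous. Appendix B covers multilayer transformers.

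**Running-mean systems.** Fix $v\in[-1,1]^m$. Let $r_t$ be the mean of $v_i$ over $I_{t-1}\setminus S$, and let $x_t:=r_t+\xi_t$ with independent standard normal $\xi_t$. These systems satisfy (A1)–(A2) with $L=1$ and $B=2$ (Appendix B).

## 3 Multi-write causal comparisons

**Omission patterns.** Let $P_S$ be the law of $x_{1:T}$ when $S$ is omitted. Under a *pattern* $\delta\in[0,1]^m$, the indicators $o_j:=\mathbf 1\{j\in S\}$ are independent with means $\delta_j$. Put

$$
P^\delta:=\mathbb E P_S,\qquad W_T(\delta):=\sup\operatorname{TV}(P^\delta,P^0),
$$

where the supremum is over sampled memory systems with the given $L$ and $B$.

**Signed influence.** A *predictor* is a map $\Psi(x_{<T};r_T)$ into a unit ball that obeys the derivative bounds in (A1). Let $\hat y^S$ be its value in the run omitting $S$. When $\mathbb E\|y_T\|<\infty$, define

$$
D_T(\delta):=\mathbb E\big[\|\hat y^S-y_T\|^2-\|\hat y^\varnothing-y_T\|^2\big],\qquad D_{j,T}:=D_T(e_j),
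$$

where $e_j$ is the $j$th unit vector. For a TRIM loop with $\Psi=r_T$, the quantity $D_{j,T}$ is the influence $D^{\rm R}_{j,T}$ of [8]. Likewise, $D_T(\mathbf 1)$ is the whole-memory gain against the reference zero.

**Replay.** Once the symbols are held fixed, all readouts are deterministic functions of $S$. We call these the *replayed readouts*. For a function $g$ of the omitted set, write

$$\nabla_jg:=g(S^j)-g(S),\qquad S^j:=S\,\triangle\,\{j\}.$$

Sums over $j\notin S$ range over $I_m\setminus S$.

## 4 Influence of omission patterns

### 4.1 Characterization

**Theorem 4.1 (Worst-case influence of a pattern).** *There is an absolute constant $c_0>0$ such that, for all $T\ge3$ and $\delta\in[0,1]^m$,*

$$
c_0\min\{1,N_T(\delta)\}\le W_T(\delta)\le C\min\{1,N_T(\delta)\}.
$$

*The lower bound holds already for the supremum over running-mean systems.*

Depth, adaptive queries, and regenerated writes therefore increase the worst case by only a constant factor. The upper bound is proved in Appendix C and the lower bound in Appendix D.

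### 4.2 Cancellation and the upper bound

The estimates must hold around any set of already omitted writes. Define

$$
\nu=\nu(S):=\max\big(\{8\}\cup\{t\ge1:|S\cap I_t|>t/2\}\big),\qquad \omega_t:=\min\{1,\nu/t\},
$$

and put $\varepsilon_{j,t}:=\mathbf 1\{j<t\}\,\omega_j^{1/4}\omega_t^{3/4}$.

**Lemma 4.2 (Replay estimates).** *Under (A1), for every $S$, every symbol sequence, and every $t\le T$,*

$$
\|\nabla_jr_t\|\lesssim\varepsilon_{j,t},\qquad \Big\|\sum_{j\notin S}\nabla_jr_t\Big\|\lesssim\nu\,\omega_t^{3/4}.
$$

Summing the first estimate over $j$ would give no decay in $t$. The second uses normalization: scaling all weights by a common factor leaves a softmax readout unchanged. The next result carries this cancellation from replayed readouts to freely generated sequences.

**Proposition 4.3 (Joint bounds on single-write changes).** *Let $F$ be a $[0,1]$-valued statistic of $x_{1:T}$, and put $f(S):=\int F\,dP_S$. For every $S$ and $u\in\mathbb R^m$,*

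$$
\sum_j|u_j|\,|\nabla_jf|\le e^{C\nu}\|u\|_{\rm ces},\qquad
\Big|\sum_{j\notin S}\nabla_jf\Big|\le e^{C\nu}\sqrt{\log T}.
$$

Integrating these bounds along paths of patterns gives the two terms in (1).

**Proposition 4.4 (Comparison of patterns).** *There is $\eta=\eta(L,B)\in(0,1/2]$ with the following properties.*

(i) *If all prefix means of the patterns $\delta$ and $\delta'$ are at most $\eta$, then $\operatorname{TV}(P^\delta,P^{\delta'})\lesssim\|\delta-\delta'\|_{\rm ces}$.*

(ii) *If $0\le c\le\eta$, then $\operatorname{TV}(P^{c\mathbf 1},P^0)\lesssim c\sqrt{\log T}$.*

### 4.3 Tests for the lower bound

A nonconstant pattern biases the running mean of suitably chosen values. A linear statistic detects this bias, and its best signal has the order of $\min_c\|\delta-c\mathbf 1\|_{\rm ces}$.

A constant pattern creates no first-order bias. It adds variance of order $c$ to normalized block sums at each of about $\log T$ scales. A quadratic statistic detects this with signal $c\sqrt{\log T}$.

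## 5 Prediction loss and the zero-sum law

**Theorem 5.1 (Signed influence of a pattern).** *Let $\delta\in[0,1]^m$.*

(i) *Every system and predictor satisfy $|D_T(\delta)|\lesssim(1+\mathbb E\|y_T\|)\min\{1,N_T(\delta)\}$.*

(ii) *The supremum of $|D_T(\delta)|$ over systems, predictors, and targets with $\|y_T\|\le1$ is at least $c_0\min\{1,N_T(\delta)\}$.*

(iii) *Let $T\ge6$ and $h:=\lfloor T/2\rfloor$. Restricted to TRIM loops with $\Psi=r_T$, this supremum is at least $c_0\min\{1,N_h(\delta_{1:h-1})\}-2\bar\delta_m$.*

**Corollary 5.2 (Zero-sum law).** *With suprema as in Theorem 5.1(ii),*

$$
\sup\Big|\sum_{j<T}D_{j,T}\Big|\asymp\sqrt{\log T},\qquad
\sup\sum_{j<T}|D_{j,T}|\asymp\sqrt T .
$$

*For all sufficiently large $T$, both orders are attained by TRIM loops with $\Psi=r_T$.*

The proofs are in Appendix E.

In TRIM's three-term decomposition, the direct-deletion contributions have total magnitude $O(1)$ [8, Proposition 4.3(i)]. For the loops of Section 2.2, the order $\sqrt T$ must therefore come from regeneration and query change. These same contributions cancel across labels down to $O(\sqrt{\log T})$.

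## 6 Illustrations

The table evaluates (1) for three patterns. Here $0\le c\le1$ and $1\le k\le m/2$. The calculations are in Appendix E.3.

| Labels lost at rate $c$ | Order of $N_T(\delta)$ | $W_T(\delta)\to0$ exactly when |
|---|---|---|
| All labels | $c\sqrt{\log T}$ | $c=o(1/\sqrt{\log T})$ |
| All but the first $k$ | $c\sqrt{k+\log T}$ | $c=o(1/\sqrt{k+\log T})$ |
| Even labels only | $c\sqrt T$ | $c=o(1/\sqrt T)$ |

For a fixed set $S\subseteq I_{\lfloor m/2\rfloor}$, the formula gives $W_T(\mathbf 1_S)\gtrsim\min\{1,|S|/\sqrt T\}$.

**Repair by further omission.** Suppose that the second half of the writes is lost at rate $1/\log T$. The worst-case influence is then bounded away from zero. Discarding the first half at the same rate reduces it to $O(1/\sqrt{\log T})$. More generally, any known pattern bounded by $c<1$ becomes uniform if label $j$ is also discarded independently with probability $(c-\delta_j)/(1-\delta_j)$.

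**Unrestricted writers.** The writer in [8, Example D.2] inspects the length of the memory. There $D_{j,T}=((T-j-1)/(T-2))^2$, so the signed sum has order $T$. The zero-sum law thus fails for general TRIM writers.

## 7 Conclusions and Future Directions

Formula (1) determines the worst-case effect of every independent omission pattern on a sampled softmax memory. Uniform loss is exceptional because normalization cancels its first-order effect, and this cancellation survives depth and regeneration.

The constants are independent of $T$ and, given $L$ and $B$, of dimension and alphabet size. They grow rapidly with $L$ and $B$, so the results give no numerical certificate for a trained model. The lower-bound systems depend on $T$ and $\delta$. Delayed eviction, score ranges that grow with $T$, and unsampled feedback from a head into its own writes remain open.

---

# Supplementary Material

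## A Related work and positioning (Section 1)

**Write omission.** The intervention and the signed influence come from Kasai [8], who bounds the direct-deletion contribution of one write and shows that its regeneration contribution can persist. We restrict the writer's access to memory and allow several layers. In return, we control the full influence of any number of writes, with matching lower bounds.

**Randomly thinned caches.** Haverbeck et al. [7] determine minimax mean-square errors of compressed attention outputs. Xie and Alanwar [14] use Poisson eviction with inverse-probability score offsets and estimate the variance of each readout. For constant rates these offsets have no effect, which matches the special role of constant patterns here. Wang et al. [13] evaluate uniformly random eviction with a protected prompt. Their evictions are delayed and fall outside our model. Methods that inspect and reweight entries, such as [9], address compression by design, whereas our omissions are blind to content.

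**Generated sequences.** Luo and Yu [10] decompose token disagreement after eviction under a stepwise maximal coupling. We compare the marginal laws, which do not depend on a coupling.

**Borrowed ideas.** The first estimate of Lemma 4.2 is a causal variant of Hahn's sensitivity bound for soft attention [5]. First-order cancellation among leave-one-out changes of a smooth statistic is familiar from the jackknife [4]. Multiplying conditional second moments of likelihood ratios is adaptive composition for Rényi divergence [11]. Differentiation in the omission probabilities is Russo's formula [12]. Detecting a small added variance underlies the square-root law of covert communication [1]; here the number of effective observations is only $\log T$. Cesàro norms are classical [2], and Cesàro matrices model causal attention in [3].

## B Additional details for the model (Section 2)

**Gaussian sampling.** For $x=r+\xi$ and $u=r'-r\in[-2,2]$, the likelihood ratio is $\exp(u\xi-u^2/2)$. Take $\Lambda_ru:=u\xi$. The squared norm of the remainder is $e^{u^2}-1-u^2\le4u^4$, so (A2) holds with $B=2$.

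**Token sampling.** Suppose that every logit has uniformly bounded first and second derivatives in $r$. The same then holds for every log-probability, independently of the alphabet size. The readout domain is bounded and convex, so Taylor's theorem gives (A2) uniformly in the token.

**Transformers.** Consider fixed weights, bounded embeddings, twice continuously differentiable activations and normalizations, and rotary or bounded positional terms. The residual stream entering head $\ell$ at position $i$ is a smooth function of that position's embedding and $r_i^{<\ell}$. Compactness gives (A1) with $B$ independent of $T$. Sampling from the full softmax at positive temperature gives (A2). This argument does not cover truncated or greedy decoding, unbounded positional biases, or the recurrent key averages in the upper layers of Memory Mosaics.

## C Upper bounds (Section 4.2)

We have $1\le t\omega_t\le\nu$, and $\omega_i\le(t/i)\omega_t$ for $i\le t$. Hence

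$$
\sum_{i\le t}\omega_i^a\le\frac{t\omega_t^a}{1-a}\qquad(0\le a<1).\tag{C.1}
$$

Also $\sum_{t>j}\omega_t^{3/2}\le3\nu\omega_j^{1/2}$ by integral comparison. Consequently,

$$
\sum_j\varepsilon_{j,t}\le2\nu,\quad
\sum_j\varepsilon_{j,t}^2\le2\nu\omega_t,\quad
\frac1t\sum_{i\le t}\varepsilon_{j,i}\le4\varepsilon_{j,t},\quad
\sum_t\varepsilon_{j,t}^2\le3\nu\omega_j .\tag{C.2}
$$

### C.1 Proof of Lemma 4.2

We prove both estimates for $r_t^\ell$, at all times, by induction on $\ell$. Causality gives $\nabla_jr_t^\ell=0$ for $j\ge t$. If $t\le\nu$, both estimates follow from $\|\nabla_jr_t^\ell\|\le2$.

Let $t>\nu$. For $S'=S$ or $S'=S^j$, the head sees at least $t/2-2\ge t/4$ labels. Define

$$
a_i:=e^{s^\ell_{t,i}}\,(1,v^\ell_{t,i}),\qquad
A(S'):=\frac1t\sum_{i\in J_t^\ell(S')}a_i(S'),\qquad Q(z,w):=w/z .
$$

Then $r_t^\ell=Q(A)$. Each $A(S')$ lies in the convex set $\{e^{-B}/4\le z\le e^B,\ \|w\|\le z\}$, on which $Q$ has bounded first and second derivatives. Since $Q$ is homogeneous of degree zero,

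$$
DQ(A)[A]=0.\tag{C.3}
$$

By (A1), $a_i$ is a bounded function of $(r_t^{<\ell},r_i^{<\ell})$ with bounded first and second derivatives. The induction hypothesis, Taylor's theorem at $S$, and (C.2) give, for $i\le t$,

$$
\|\nabla_ja_i\|\lesssim\varepsilon_{j,t}+\varepsilon_{j,i},\qquad
\Big\|\sum_{j\notin S}\nabla_ja_i\Big\|\lesssim\nu\omega_i^{3/4}+\sum_j(\varepsilon_{j,t}^2+\varepsilon_{j,i}^2)\lesssim\nu\omega_i^{3/4}.\tag{C.4}
$$

For $\ell=1$ the left sides vanish, which starts the induction.

Put $\chi:=1$ for an exposed head and $\chi:=0$ for a protected head. For $j<t$,

$$
\nabla_jA=\frac1t\sum_{i\in J_t^\ell(S)}\nabla_ja_i-\frac{\chi(1-2o_j)}t\,a_j(S^j).\tag{C.5}
$$

By (C.2), (C.4), and $1/t\le\varepsilon_{j,t}$, we obtain $\|\nabla_jA\|\lesssim\varepsilon_{j,t}$. This proves the first estimate.

Now sum (C.5) over $j\in I_{t-1}\setminus S$. The first term contributes $O(\nu\omega_t^{3/4})$ by (C.1) and (C.4). For an exposed head, $\sum_ja_j(S)=tA(S)+O(1)$, where the error accounts for a possible current label. Moreover, $\sum_j\|\nabla_ja_j\|\lesssim\sum_j\varepsilon_{j,t}\le2\nu$. Since $\nu/t\le\nu\omega_t^{3/4}$,

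$$
\sum_{j\notin S}\nabla_jA=-\chi A(S)+O(\nu\omega_t^{3/4}).
$$

Taylor's theorem for $Q$, followed by (C.3) and (C.2), gives

$$
\sum_{j\notin S}\nabla_jr_t^\ell
=DQ(A(S))\Big[\sum_{j\notin S}\nabla_jA\Big]+O\Big(\sum_j\varepsilon_{j,t}^2\Big)
=O(\nu\omega_t^{3/4}).\qquad\square
$$

### C.2 Proof of Proposition 4.3

Work under $P_S$, and write $\|\cdot\|_2$ for its $L^2$ norm. Using replayed readouts, define

$$
\rho_{j,t}:=\frac{\kappa_t(x_t\mid x_{<t};r_t(S^j))}{\kappa_t(x_t\mid x_{<t};r_t(S))},\qquad Z_{j,t}:=\prod_{s\le t}\rho_{j,s}.
$$

Each $Z_{j,\cdot}$ is a martingale of mean one, and $\nabla_jf=\mathbb E[F(Z_{j,T}-1)]$. Condition (A2) and Lemma 4.2 give

$$
\mathbb E[(\rho_{j,t}-1)^2\mid x_{<t}]\le C\varepsilon_{j,t}^2.\tag{C.6}
$$

Thus $\mathbb EZ_{j,t}^2\le\prod_s(1+C\varepsilon_{j,s}^2)\le e^{C\nu\omega_j}$. Since $\omega_j\le1$, convexity yields

$$
\|Z_{j,t}-1\|_2^2\le e^{C\nu\omega_j}-1\le\omega_je^{C\nu}.\tag{C.7}
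$$

**Weighted bound.** Changing the signs of the $u_j$, it suffices to bound $|\sum_ju_j\nabla_jf|$. The martingale $\sum_ju_j(Z_{j,t}-1)$ has increments $\sum_ju_jZ_{j,t-1}(\rho_{j,t}-1)$. By (C.6)–(C.7), the increment at time $n+1$ has norm at most

$$
e^{C\nu}\,n^{-3/4}\sum_{j\le n}|u_j|j^{-1/4}.
$$

Put $w_k:=k^{-1}\sum_{j\le k}|u_j|$. Summation by parts bounds the expression after $e^{C\nu}$ by $w_n+n^{-3/4}\sum_{k\le n}k^{-1/4}w_k$. Cauchy–Schwarz and $\sum_{k\le n}k^{-3/4}\le4n^{1/4}$ give

$$
\sum_{n\le m}\Big(n^{-3/4}\sum_{k\le n}k^{-1/4}w_k\Big)^2
\le4\sum_{n\le m}n^{-5/4}\sum_{k\le n}k^{1/4}w_k^2\le20\sum_{k\le m}w_k^2 .
$$

Orthogonality of martingale increments proves the first claim.

**Signed sum.** The martingale $\sum_{j\notin S}(Z_{j,t}-1)$ has increments

$$
\sum_{j\notin S}(\rho_{j,t}-1)+\sum_{j\notin S}(Z_{j,t-1}-1)(\rho_{j,t}-1).
$$

All ratios in the first sum have the same denominator, so (A2) applies to them with the same linear map. By Lemma 4.2 and (C.2), this sum has norm $O(\nu\omega_t^{3/4})$. By (C.6), (C.7), and (C.1), the second sum has norm at most

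$$
e^{C\nu}\omega_t^{3/4}\sum_{j<t}\omega_j^{3/4}\le4e^{C\nu}t\omega_t^{3/2}\le4e^{C\nu}\nu\,\omega_t^{1/2}.
$$

Each increment therefore has norm at most $e^{C\nu}t^{-1/2}$. Orthogonality and $\sum_{t\le T}1/t\le2\log T$ prove the second claim. $\square$

### C.3 Proof of Proposition 4.4 and the upper bound in Theorem 4.1

Let $C_1$ be the constant in Proposition 4.3. Choose $\eta\le1/2$ with $e^{C_1+1}\sqrt\eta\le1/2$. If all prefix means of a pattern are at most $\eta$, then for every $t\ge1$,

$$
\mathbb P(|S\cap I_t|>t/2)\le\eta^{t/2}\,\mathbb E\,\eta^{-|S\cap I_t|}\le(e\sqrt\eta)^t .
$$

Hence $\mathbb Ee^{C_1\nu(S)}\le e^{8C_1}+1$.

The function $G(\delta):=\mathbb Ef(S)$ is multilinear. It satisfies

$$
\partial_jG=\mathbb E[f(S\cup\{j\})-f(S\setminus\{j\})]=\mathbb E[(1-2o_j)\nabla_jf].
$$

The segment from $\delta$ to $\delta'$ preserves the bound on prefix means. Along it, Proposition 4.3 bounds the derivative of $G$ by $C\|\delta-\delta'\|_{\rm ces}$. Integrating and taking the supremum over $F$ proves (i).

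Since $o_j$ is independent of $S\setminus\{j\}$, we also have

$$
\frac d{dc}G(c\mathbf 1)=\frac1{1-c}\,\mathbb E\sum_{j\notin S}\nabla_jf .
$$

For $c\le\eta$ this is $O(\sqrt{\log T})$, which proves (ii).

If $N_T(\delta)\le\eta$, let $c$ attain (1). By (2), parts (i) and (ii) apply along the path from $\delta$ to $c\mathbf 1$ to $0$. They give $W_T(\delta)\lesssim N_T(\delta)$. Otherwise, $W_T(\delta)\le1\le\eta^{-1}\min\{1,N_T(\delta)\}$. $\square$

## D Lower bounds (Section 4.3)

All constants in this appendix are absolute. Let $\underline W=\underline W_T(\delta)$ be the supremum of $\operatorname{TV}(P^\delta,P^0)$ over running-mean systems. The expectations of a $[-1,1]$-valued statistic under $P^\delta$ and $P^0$ differ by at most $2\underline W$.

For $n\le m$, put $X_n:=x_{n+1}-\bar v_n$ and $\Delta_n:=r_{n+1}(S)-\bar v_n$. Given $S$, the $X_n$ are independent $\mathcal N(\Delta_n,1)$ variables. Under $P^0$ their means vanish. We have $|\Delta_n|\le2$ and

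$$
(1-\bar o_n)\Delta_n=Y_n:=-\frac1n\sum_{j\le n}o_j(v_j-\bar v_n).\tag{D.1}
$$

This also holds when all $n$ labels are omitted, since both sides are then zero. Furthermore,

$$
\mathbb EY_n=(\Gamma v)_n:=\frac1n\sum_{j\le n}(\bar\delta_n-\delta_j)v_j,\qquad \operatorname{Var}Y_n\le\frac{4\bar\delta_n}n .\tag{D.2}
$$

### D.1 Early labels

**Lemma D.1.** *For every $j\le m$, $\delta_j\lesssim j^2\,\underline W$.*

*Proof.* Take $v=e_j$ and the statistic $\cos X_j$. Omissions lower its expectation by $e^{-1/2}\,\mathbb E(1-\cos\Delta_j)$. If $j\in S$, then $\Delta_j=-1/j$. The decrease is therefore at least $e^{-1/2}\delta_j(1-\cos(1/j))\gtrsim\delta_j/j^2$. $\square$

### D.2 Constant patterns

**Lemma D.2.** *For $0\le c\le1/2$, $\underline W_T(c\mathbf 1)\gtrsim\min\{1,c\sqrt{\log T}\}$.*

*Proof.* Lemma D.1 covers $m<16$. Otherwise, put $K:=\lfloor\log_4m\rfloor-1\asymp\log T$. Set $v_j:=(-1)^j$ on the blocks $(4^k,2\cdot4^k]$ for $1\le k\le K$, and $v_j:=0$ elsewhere.

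**Step 1: block statistics.** For $n\in(2\cdot4^k,4^{k+1}]$, we have $\bar v_n=0$ and $Y_n=-U_k/n$, where

$$
U_k:=\sum_{j\le2\cdot4^k}(o_j-c)v_j .
$$

Let $V_k$ be the sum of $X_n$ over this interval, divided by $(2\cdot4^k)^{1/2}$. If $U_k\ne0$, then (D.1) shows that these $\Delta_n$ have a common sign and satisfy $|\Delta_n|\ge|Y_n|$. Thus, given $S$, the statistic $\sum_kV_k^2$ is noncentral chi-square with $K$ degrees of freedom and noncentrality at least

$$
\lambda_0:=\sum_{k\le K}\frac{U_k^2}{8\cdot4^k}.
$$

**Step 2: power of the test.** We claim that, for all $\lambda\ge0$,

$$
\mathbb P(\chi_K^2(\lambda)>K)-\mathbb P(\chi_K^2>K)\gtrsim\min\{1,\lambda/\sqrt K\}.\tag{D.3}
$$

The law $\chi_K^2(\lambda)$ is that of $\chi^2_{K+2\Pi}$, where $\Pi$ is Poisson with mean $\lambda/2$. With $h:=K/2$, integration by parts gives

$$
\mathbb P(\chi^2_{K+2i+2}>K)-\mathbb P(\chi^2_{K+2i}>K)=\frac{h^he^{-h}}{h!}\prod_{l=1}^i(1+l/h)^{-1},
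$$

where $h!$ is defined by the gamma function. These increments are positive. For $0\le i\le\sqrt K$, Stirling's formula bounds them below by a constant times $K^{-1/2}$.

The left side of (D.3) is therefore at least a constant times $\mathbb E\min\{1,\Pi/\sqrt K\}$. If $\lambda\le2\sqrt K$, the inequality $\min\{1,z\}\ge z-z^2/4$ bounds this expectation below by $\lambda/(4\sqrt K)$. Monotonicity in $\lambda$ covers the remaining values.

**Step 3: averaging over omissions.** Each $U_k$ is a sum of between $4^k$ and $2\cdot4^k$ independent centered terms. Hence

$$\mathbb EU_k^2\ge4^kc/2,\qquad \mathbb EU_k^4\le2\cdot4^kc+12\cdot16^kc^2 .$$

It follows that $\mathbb E\lambda_0\ge cK/16$ and, by Minkowski's inequality, $\|\lambda_0\|_2\le\sqrt c+cK$.

Put $z:=\lambda_0/\sqrt K$ and $a:=c\sqrt K$. Then $\mathbb Ez\ge a/16$ and $\mathbb Ez^2\le2a(1+a)$. With $\theta:=1/(16(1+a))$,

$$
\mathbb E\min\{1,z\}\ge\theta\,\mathbb Ez-\frac{\theta^2}4\mathbb Ez^2\ge\frac a{512(1+a)}.
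$$

Together with (D.3), this proves the lemma. $\square$

### D.3 The linear signal of a nonconstant pattern

Put $H:=\min_c\|\delta-c\mathbf 1\|_{\rm ces}$ and $\Theta:=\max_{v\in[-1,1]^m}\|\Gamma v\|$, where the last norm is Euclidean.

**Lemma D.3.** *We have $H\lesssim\Theta\le2H$.*

*Proof.* For every $c$, we have $(\Gamma v)_n=-n^{-1}\sum_{j\le n}(\delta_j-c)(v_j-\bar v_n)$. This gives $\Theta\le2H$.

Let $K\ge0$ be the least integer with $2^{K+2}\ge m$. For $0\le k\le K$, put $b_k:=\bar\delta_{2^k}$ and $E_k:=(2^k,2^{k+2}]\cap I_m$. Define

$$
O_k(n):=\frac1n\sum_{2^k<j\le n}|\delta_j-b_k|,\qquad \theta_k^2:=\sum_{n\in E_k}O_k(n)^2 .
$$

Let $v^{(k)}_j:=\operatorname{sign}(b_k-\delta_j)$ on $E_k$, and zero elsewhere. For $n\in E_k$ we have $|\bar\delta_n-b_k|\le O_k(n)$, so

$$
(\Gamma v^{(k)})_n\ge O_k(n)-\frac{n-2^k}n\,O_k(n)\ge\frac14O_k(n).
$$

The sets $E_k$ with indices of one parity are disjoint. Give the corresponding vectors independent random signs $\sigma_k$. Then $\sum_k\|\Gamma v^{(k)}\|^2=\mathbb E\|\Gamma\sum_k\sigma_kv^{(k)}\|^2\le\Theta^2$ for each parity. Hence

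$$
\sum_{k\le K}\theta_k^2\le32\,\Theta^2.\tag{D.4}
$$

For $k<K$, put $M_k:=\sum_{2^k<j\le2^{k+1}}|\delta_j-b_k|$. Since $2^{k+2}<m$, the terms with $n>2^{k+1}$ give $\theta_k^2\ge M_k^2/2^{k+3}$. Also $|b_k-b_{k+1}|\le M_k/2^{k+1}$. Telescoping yields

$$
\delta-b_K\mathbf 1=(\delta-b_K)\mathbf 1_{E_K}+\sum_{k<K}g_k,\qquad
g_k:=(\delta-b_k)\mathbf 1_{(2^k,2^{k+1}]}+(b_k-b_{k+1})\mathbf 1_{[1,2^{k+1}]}.
$$

The first term has Cesàro norm $\theta_K$. The $n$th prefix mean of $|g_k|$ is at most

$$
\frac{2M_k}{\max\{n,2^k\}}\le6\theta_k\varphi_k(n),\qquad \varphi_k(n):=\frac{2^{k/2}}{\max\{n,2^k\}}.
$$

For $k\le l$, splitting the sum over $n$ at $2^k$ and $2^l$ gives $\langle\varphi_k,\varphi_l\rangle\le(2+l-k)2^{-(l-k)/2}$. This Gram matrix has bounded row sums, so $\|\sum_k\theta_k\varphi_k\|^2\lesssim\sum_k\theta_k^2$. By (D.4), $\|\delta-b_K\mathbf 1\|_{\rm ces}\lesssim\Theta$. $\square$

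### D.4 From the linear signal to a test

**Lemma D.4.** *Suppose that $N:=N_T(\delta)\le1/4$. For every $\alpha\in(0,1]$ and every integer $n_0\ge1$,*

$$
H\lesssim(\alpha^{-1}+n_0^{5/2})\,\underline W+(\alpha+n_0^{-1/2}+\sqrt N)\,N .
$$

*Proof.* Let $v$ attain $\Theta$, and put $\gamma:=\Gamma v$ and $\Theta':=(\sum_{n\ge n_0}\gamma_n^2)^{1/2}$. Lemma D.1 gives $|\gamma_n|\le\max_{j\le n}\delta_j\lesssim n^2\underline W$. Thus $\Theta-\Theta'\lesssim n_0^{5/2}\underline W$. By Lemma D.3 it remains to bound $\Theta'$, which we may assume is positive.

Set $a_n:=\gamma_n\mathbf 1\{n\ge n_0\}/\Theta'$, so that $\|a\|=1$. By (D.1), $\sum_na_n\Delta_n=\mu_0+\mu_1$, where

$$
\mu_0:=\sum_na_nY_n,\qquad\mu_1:=\sum_na_n\bar o_n\Delta_n,\qquad\mathbb E\mu_0=\Theta'.
$$

Use the system with values $\alpha v$ and the statistic $\sin(\sum_na_nX_n)$. Its expectation is zero under $P^0$ and $e^{-1/2}\mathbb E\sin(\alpha\mu_0+\alpha\mu_1)$ under $P^\delta$. The sine is $1$-Lipschitz and satisfies $\sin z\ge z-z^2/2$. Therefore

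$$
\Theta'\le\frac{2\sqrt e}{\alpha}\,\underline W+\frac\alpha2\,\mathbb E\mu_0^2+\mathbb E|\mu_1|.\tag{D.5}
$$

**Second moment.** The coefficient of $o_j$ in $\mu_0$ has magnitude at most $2q_j$, where $q_j:=\sum_{n\ge j}|a_n|/n$. Hardy's inequality [6, Theorem 326] states that the prefix-mean operator has norm at most $2$ on $\ell^2$. Its adjoint has the same norm, so $\sum_jq_j^2\le4$.

Since $q_j$ is nonincreasing, (2) and summation by parts give $\sum_j\delta_jq_j^2\le N\sum_jq_j^2$. Using $\Theta\le2H\le2N$, we obtain $\mathbb E\mu_0^2\le16N+\Theta^2\lesssim N$.

**Remainder.** On $\{\bar o_n\le1/2\}$, (D.1) gives $|\Delta_n|\le2|Y_n|$. Since $\bar\delta_n\le1/4$, Chebyshev's inequality bounds the probability of the complement by $16\bar\delta_n/n$. Cauchy–Schwarz, (D.2), and (2) now give

$$
\begin{aligned}
\mathbb E|\bar o_n\Delta_n|
&\le2\Big(\bar\delta_n+\sqrt{\bar\delta_n/n}\Big)\Big(|\gamma_n|+2\sqrt{\bar\delta_n/n}\Big)+\frac{32\bar\delta_n}n\\
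&\lesssim\sqrt N\,|\gamma_n|+\sqrt N\,\frac{\bar\delta_n}{\sqrt n}+\frac Nn .
\end{aligned}
$$

With $c$ attaining (1), we have $\sum_n\bar\delta_n^2/n\le2c^2(1+\log m)+2\|\delta-c\mathbf 1\|_{\rm ces}^2\lesssim N^2$. Cauchy–Schwarz over $n\ge n_0$ therefore yields $\mathbb E|\mu_1|\lesssim N^{3/2}+Nn_0^{-1/2}$. Substitution into (D.5) completes the proof. $\square$

### D.5 Proof of the lower bound in Theorem 4.1

Let $\epsilon\le\eta(1,2)/2$ be a positive absolute constant, chosen below.

**Small patterns.** Suppose that $N:=N_T(\delta)\le\epsilon$, and let $c_*\in[0,1]$ attain $H$. Then $c_*\le\delta_1+H\le2N\le\eta$. Proposition 4.4(i) applies to $\delta$ and $c_*\mathbf 1$ in every running-mean system. Combined with Lemma D.2, it gives

$$
\min\{1,c_*\sqrt{\log T}\}\lesssim\underline W_T(c_*\mathbf 1)\lesssim\underline W+H .
$$

Since $N\le1$ and $N\le c_*\sqrt{\log T}+H$, it follows that $N\lesssim\underline W+H$. Lemma D.4 then gives

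$$
N\le C(\alpha^{-1}+n_0^{5/2})\,\underline W+C(\alpha+n_0^{-1/2}+\sqrt\epsilon)\,N .
$$

Choose $\alpha$, $n_0$, and $\epsilon$ so that the last coefficient is at most $1/2$. Then $\underline W\gtrsim N$.

**Other patterns.** Suppose that $N_T(\delta)>\epsilon$. Write $N_t$ and $\underline W_t$ for the quantities at horizon $t$ with pattern $\delta_{1:t-1}$. A test may ignore later symbols, so $\underline W_T\ge\underline W_t$. Let $t\in\{3,\dots,T\}$ be the first horizon with $N_t>\epsilon/4$.

If $t-1\le2/\epsilon$, then Lemma D.1 gives

$$\epsilon/4<N_t\le\sqrt t\,\max_{j<t}\delta_j\lesssim t^{5/2}\,\underline W_T .$$

Since $t$ is bounded by an absolute constant, $\underline W_T\gtrsim1$.

Otherwise $t\ge4$. Use at horizon $t$ the constant $c\in[0,1]$ that attains $N_{t-1}$. The one new prefix mean of $|\delta-c|$ exceeds the preceding one by at most $1/(t-1)$. Hence $N_t\le2N_{t-1}+1/(t-1)\le\epsilon$. The small-pattern case gives $\underline W_T\ge\underline W_t\gtrsim\epsilon/4$. $\square$

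## E Prediction loss and illustrations (Sections 5 and 6)

### E.1 Proof of Theorem 5.1

**Part (i).** Condition on the exogenous data, so that $y=y_T$ is fixed. The predictor does not use $x_T$. Replace the last sampler by a Bernoulli variable with success probability

$$
\frac12+\frac{\|\Psi\|^2-2\langle\Psi,y\rangle}{4(1+2\|y\|)}\in[1/4,3/4].
$$

This sampler satisfies (A2) with a bound depending only on $B$. The conditional influence equals $4(1+2\|y\|)$ times the change in its success probability. Apply Theorem 4.1 and average over the exogenous data.

**Part (ii).** Fix a running-mean system and an event $F$ for $x_{1:T}$. Put

$$\Psi(x_{<T};r):=\mathbb E_\xi\,\mathbf 1_F(x_{<T},r+\xi).$$

Its first two derivatives are bounded by $\mathbb E|\xi|\le1$ and $\mathbb E|\xi^2-1|\le2$, so it is a predictor. The influences for the targets $-1$ and $+1$ differ by $4(P^\delta(F)-P^0(F))$. One of them has magnitude at least $2|P^\delta(F)-P^0(F)|$. Apply Theorem 4.1.

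**Part (iii).** Fix a running-mean system of horizon $h$ and an event $F$ for $x_{1:h}$. Use zero scores, values $(v_j,0)$ for $j<h$, and values $(0,\mathbf 1_F)$ for $j\ge h$. Let $x_t$ be the first readout coordinate plus $\xi_t$. This is a TRIM loop with state $(\tanh x_t,0)$ after step $t$, since a TRIM writer sees the whole state history.

The second coordinate of $r_T$ is $\mathbf 1_F\,\phi_S$. Here $\phi_S$ is the fraction of surviving labels that are at least $h$, or zero if none survive. We have $\phi_\varnothing\ge1/2$ and $|\phi_S-\phi_\varnothing|\le\bar o_m$. The expectation of this coordinate therefore changes in magnitude by at least $\frac12|P^\delta(F)-P^0(F)|-\bar\delta_m$.

As in part (ii), one of the targets $(0,\pm1)$ gives an influence of magnitude at least twice this amount. Apply Theorem 4.1 at horizon $h$. $\square$

### E.2 Proof of Corollary 5.2

Fix $T$ and $u\in[0,1]^m$. For $\|y_T\|\le1$, all losses lie in $[0,4]$. Separating the cases $|S|=0$, $|S|=1$, and $|S|\ge2$ gives, uniformly over systems,

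$$
D_T(\lambda u)=\lambda\sum_ju_jD_{j,T}+O(m^2\lambda^2)\qquad(0<\lambda\le1).
$$

Since $N_T(\lambda u)=\lambda N_T(u)$, letting $\lambda\downarrow0$ in Theorem 5.1(i)–(ii) yields

$$
\sup\Big|\sum_ju_jD_{j,T}\Big|\asymp N_T(u).\tag{E.1}
$$

The first claim follows from $N_T(\mathbf 1)=\sqrt{\log T}$.

For the second claim, apply (E.1) to the indicators of the positive and of the negative influences, using $N_T(u)\le\sqrt m$. The indicator of the even labels gives the matching lower bound (Appendix E.3).

For TRIM loops with $\Psi=r_T$, the same limit in Theorem 5.1(iii) gives the lower bound $c_0N_h(u_{1:h-1})-2$. For these two choices of $u$, it has the required order when $T$ is large. $\square$

### E.3 Evaluation of the patterns

Write $c'\in[0,1]$ for the variable minimized in (1).

**All labels.** The objective is $c'\sqrt{\log T}+|c-c'|\sqrt m$. Since $m\ge\log T$, its minimum is $c\sqrt{\log T}$.

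**All but the first $k$.** The choice $c'=c$ gives at most $c\sqrt{\log T}+c\sqrt{2k}$. If $c'\ge c/2$, the objective is at least $(c/2)(\sqrt{\log T}+\sqrt k)$. If $c'<c/2$, every prefix mean of $|\delta-c'|$ with $n\ge3m/4$ is at least $c/6$. The objective is then at least $c\sqrt m/12\gtrsim c\sqrt{k+\log T}$.

**Even labels.** The choice $c'=0$ gives at most $c\sqrt m$. For any $c'$, each consecutive pair of labels contributes at least $c$ to $\sum_j|\delta_j-c'|$. Every prefix mean with $n\ge2$ is therefore at least $c/3$, and $N_T(\delta)\ge c\sqrt{m-1}/3$.

**A fixed set $S\subseteq I_{\lfloor m/2\rfloor}$.** If $c'\ge1/2$, the objective is at least $1/2$. Otherwise, every prefix mean of $|\mathbf 1_S-c'|$ with $n\ge m/2$ is at least $|S|/(2m)$. The objective is then at least $|S|/\sqrt{8m}$.

## F Hypotheses for the main results

| Result | Conditions | Omissions | Target |
|---|---|---|---|
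| Lemma 4.2 | (A1) | Any fixed set | None |
| Proposition 4.3 | (A1)–(A2) | Any fixed set | None |
| Proposition 4.4 | (A1)–(A2) | Independent, prefix means at most $\eta$ | None |
| Theorem 4.1 | (A1)–(A2) | Independent, any probabilities | None |
| Theorem 5.1(i) | (A1)–(A2) | Independent, any probabilities | Integrable |
| Theorem 5.1(ii)–(iii) | (A1)–(A2) | Independent, any probabilities | In the unit ball |
| Corollary 5.2 | (A1)–(A2) | One label at a time | In the unit ball |
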